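# Sample complexity of feature ranking for multi-label classification with an unknown Markov network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many examples are needed to rank $p$ features for $K$ dependent binary labels. An irrelevant feature is independent of the labels. A relevant feature is bounded, has variance bounded below, has information gain at least $\varepsilon$, and acts linearly on the fields of an Ising model for the labels. The model is unknown, its fields are bounded, and the total interaction strength at each label is at most a constant $W$.

Let $\varepsilon$ be small and $p\ge K/\varepsilon$ be large. For $W<1$ the optimal sample size has order $(\log p+\sqrt{K\log p})/\varepsilon$. For every $W>1$ an additional term $(K^2\log p/\varepsilon^2)^{1/3}$ is necessary, and the sum is sufficient up to a factor $\sqrt{\log p}$. The additional term is not needed if the network has a known graph of bounded degree. The upper bounds are attained by a filter that never estimates the interactions and, after preprocessing the labels, spends $O(nK)$ operations per feature on $n$ examples. For a fixed number of relevant binary features that act jointly and satisfy a positivity condition, a slower search recovers the relevant set within the same general sample bound.

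## 1. Introduction

In multi-label classification an object is described by features $x_1,\dots,x_p$ and by a vector $y$ of $K$ binary labels. When $p$ is large, one usually starts with feature ranking: each feature receives a score, and those with low scores are discarded. The classical scores either treat the labels separately (Binary Relevance) or treat each of the $2^K$ label vectors as a class (Label Powerset). The former ignores dependence between labels. The latter has to estimate exponentially many probabilities.

Teisseyre [1] proposed a middle course. He describes the labels by an Ising model, fits the network once, and measures the effect of each feature by score statistics in node-wise logistic regressions. His theorem shows that one such statistic grows with the sample size when its coefficient is nonzero. It does not say when the whole ranking is correct, or whether another method could succeed with fewer examples. In particular, the statistical cost of label dependence has remained unknown.

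We look for a ranking method with four properties.

- It detects every feature that follows the Ising model and has information gain at least $\varepsilon$, however the effect is spread over the labels.
- It allows an unknown, dense network that is strong enough to create long-range dependence.
- It processes the labels once and then handles each feature in linear time.
- No method can work with substantially fewer examples.

We construct such a method for networks with bounded fields and with total interaction strength at most a constant $W$ at each label. Relevant features are assumed bounded, with variance bounded below. For small $\varepsilon$ and large $p\ge K/\varepsilon$, the optimal sample sizes are as follows, up to a factor of at most $\sqrt{\log p}$.

| Label network | Number of examples |
|---|---|
| unknown, $W<1$ | $(\log p+\sqrt{K\log p})/\varepsilon$ |
| known graph of bounded degree, any $W$ | $(\log p+\sqrt{K\log p})/\varepsilon$ |
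| unknown, $W>1$ | $(\log p+\sqrt{K\log p})/\varepsilon+(K^2\log p/\varepsilon^2)^{1/3}$ |

For fixed $\varepsilon$, the exponent of $K$ therefore jumps from $1/2$ to $2/3$ as $W$ crosses $1$. Strong dependence has a polynomial cost, but far fewer examples than labels can still suffice.

Our method compares examples in pairs, which removes the network from the likelihood. Part of the data proposes three directions in label space, and the rest supplies a score statistic along each. For the lower bound we build a network that hides the direction in which a feature acts.

Section 2 reviews earlier work. Section 3 defines the importance measures and states the bounds. Section 4 gives the ranking and selection procedures, and Section 5 concludes. All proofs are in the Appendix.

## 2. Related work

Multi-label filters based on information gain are studied empirically in [2]. Sure screening goes back to [3], with versions for score tests [4] and multiple responses [5]. Penalized estimation of sparse Ising models is analyzed in [6] and, with covariates, in [7]. These works do not give the optimal dependence of ranking on $K$. The closest result is Theorem 1 of [1]. For an evenly spread effect, with squared coefficients of order $\varepsilon/K$, its probability bound becomes informative only when $n$ is of order at least $K^3/\varepsilon$.

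A second line of work concerns testing. Product distributions can be tested with about $\sqrt K$ examples [8]. For identity testing of Ising models at arbitrary temperature, the coordinate-wise argument of [9] needs about $K^2/\varepsilon^2$ examples. Changes of the graph are treated in [10], and detection of a field from one observation in [11]. The expression in the last row of our table also occurs in closeness testing on an alphabet of size $K$ [12, 13], with error probability $1/p$ and with $\varepsilon$ as the squared total variation distance. In this sense the labels cost as much as $K$ classes, although they have $2^K$ combinations.

Several of our tools are borrowed.

- Conditioning on pairs is due to Kalbfleisch [14] and Liang and Qin [15]. Matching on neighbours follows Mantel and Haenszel [16].
- Regularizing a test by an estimated covariance is studied in [17]. Choosing a direction on one subsample and studentizing on another is studied in [18].
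- The residual bound in Lemma 1 is in the spirit of Chatterjee [19]. The link between symmetrized divergence and the product of parameters and means is used in [9].
- The lower bound uses the second moment method [20]. Curie–Weiss blocks are a standard device in hardness proofs; see, for example, [21].

Related questions for designs with unknown covariance are studied in [22] and, for sparse logistic models, in [23].

## 3. Feature importance measures based on pairs of examples

We observe $n\ge18$ independent copies of $(x_1,\dots,x_p,y)$, with $y\in\{-1,1\}^K$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_H=(v^THv)^{1/2}$. For $\delta\in(0,1)$ put
$$\ell=\log(pnK/\delta).$$

### 3.1. Ising model and relevance

Following [1], we model the effect of a single feature $x=x_j$ by
$$P(y\mid x)=\frac1{N(x)}\exp\Big[\sum_k(h_k+a_kx)y_k+\sum_{k<l}\beta_{kl}y_ky_l\Big],\tag{1}$$
where $\beta_{kl}=\beta_{lk}$ and $\beta_{kk}=0$. After recoding the labels, the constant-interaction model of [1] is a special case. We assume
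$$\max_k\sum_l|\beta_{kl}|\le W,\qquad \max_k(|h_k|+|a_k|)\le B.\tag{2}$$

Fix $W\ge0$, $B>0$ and $\kappa\in(0,1]$, and let $0<\varepsilon\le1$.

- A feature is **irrelevant** if it is independent of $y$.
- A feature $x$ is **$\varepsilon$-relevant** if $|x|\le1$, $\operatorname{Var}(x)\ge\kappa$, conditions (1) and (2) hold, and the mutual information satisfies $I(x;y)\ge\varepsilon$.

The parameters in (1) may depend on the feature. The features may depend on each other. Features of neither type may be present, and the filter makes no promise about them.

### 3.2. A score statistic that does not involve the network

Let $m=\lfloor n/6\rfloor$. Form $3m$ disjoint pairs of examples and divide them into groups $I_0,I_1,I_2$ of size $m$. For pair $i$, consisting of $(x,y)$ and $(x',y')$, set
$$d_i=y-y',\qquad z_i=\tfrac12(x-x')\,d_i .$$
Under (1), exchanging $y$ and $y'$ multiplies the probability of the pair by $\exp(-2a^Tz_i)$. The conditional likelihood of the observed arrangement is thus $e^{a^Tz_i}/(2\cosh a^Tz_i)$, which contains neither $h$ nor $\beta$. Rao's score statistic for $a=0$ along a direction $v$, computed on $I_2$, is $u(v^Tz)$, where
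$$u(w)=\Big(\sum_{i\in I_2}w_i\Big)^2\Big/\sum_{i\in I_2}w_i^2,\qquad 0/0:=0 .$$

The directions come from $I_0$ and $I_1$. Let
$$A=\sum_{i\in I_0}d_id_i^T+\tau I,\qquad \tau=m+C_0K\ell,\qquad S=\sum_{i\in I_1}z_i,$$
where $C_0$ depends only on $\kappa$ and is specified in A.2. The matrix $A$ is the same for all features. Put
$$v_1=S,\qquad v_2=A^{-1}S,\qquad v_3=A^{-1}d_{i^*},\qquad i^*\in\arg\max_{i\in I_0}|d_i^Tv_2|,$$
and define
$$\operatorname{imp}(x)=\max_{b=1,2,3}u(v_b^Tz).\tag{3}$$

The direction $v_1$ collects the marginal covariances of the feature with the labels. The direction $v_2$ suppresses the large collective fluctuations of the labels. The direction $v_3$ deals with rare phases of the network, in which $a^Ty$ is extreme and can mask the signal along $v_2$.

### 3.3. Properties of the importance measure

We say that a measure **separates** the features if it is at most $2\ell$ for every irrelevant feature and exceeds $2\ell$ for every $\varepsilon$-relevant feature.

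**Theorem 1.** *There is a constant $C=C(W,B,\kappa)$ such that the measure (3) separates the features with probability at least $1-\delta$ in each of the following cases.*

*(a) $W$ is arbitrary and*
$$n\ge C\left[\frac{\ell+\sqrt{K\ell}}{\varepsilon}+\Big(\frac{K\ell}{\varepsilon}\Big)^{2/3}+\ell\sqrt{\frac K\varepsilon}\right].\tag{4}$$

*(b) $W<1$ and $n\ge C(\ell+\sqrt{K\ell})/\varepsilon$.*

The proof is in A.2. The method does not need to know $W$, $B$ or $\varepsilon$, so it adapts to weak dependence. The bound on irrelevant features holds for any distribution of the labels and any $\tau>0$.

The constants have the following roles. The number $\kappa$ excludes almost constant features. The numbers $W$ and $B$ prevent a label from being almost determined by the other variables, and $C$ grows exponentially with $W+B$. Part (a) needs no sparsity, correlation decay or mixing assumption.

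### 3.4. Networks with a known sparse graph

Suppose that a graph on the labels is given, with maximum degree at most $D$, and that $\beta_{kl}=0$ for non-adjacent $k,l$. The nonzero interactions and the fields remain unknown.

Let $\tilde z_{ik}=z_{ik}$ if the two examples in pair $i$ agree on all neighbours of $k$, and let $\tilde z_{ik}=0$ otherwise. Put
$$\hat q_k=\frac1m\sum_{i\in I_0}\tilde z_{ik}^2,\qquad v_4=(S_k/\hat q_k)_{k\le K},$$
with a zero coordinate when $\hat q_k=0$. Define
$$\operatorname{imp}_G(x)=\max\Big\{\operatorname{imp}(x),\ \max_ku(\tilde z_{\cdot k}),\ u(v_4^T\tilde z)\Big\}.\tag{5}$$

**Theorem 2.** *In this setting there is a constant $C=C(W,B,\kappa,D)$ such that the measure (5) separates the features with probability at least $1-\delta$ whenever $n\ge C\ell\sqrt K/\varepsilon$.*

The proof is in A.3. The statistics $u(\tilde z_{\cdot k})$ are matched versions of the node-wise scores of [1]. The last statistic multiplies each node-wise score by the corresponding marginal covariance. Its numerator is built from an estimate of $\sum_ka_k\operatorname{Cov}(x,y_k)$, a quantity that dominates the information gain.

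### 3.5. Why $K^{2/3}$?

Write
$$L=\log p,\qquad N_1=\frac{L+\sqrt{KL}}\varepsilon,\qquad N_2=\Big(\frac{K^2L}{\varepsilon^2}\Big)^{1/3}.$$

**Theorem 3.** *There are $c,\varepsilon_0>0$, depending only on $W$ and $B$, with the following property. Let $K\ge1$, $p\ge3$ and $\varepsilon\le\varepsilon_0$. Suppose that either*

*(a) $n\le cN_1$, or*

*(b) $W>1$ and $n\le c(N_1+N_2)$.*

*Then for every ranking method there is a distribution with one $\varepsilon$-relevant feature and $p-1$ irrelevant features under which the relevant feature is ranked first with probability at most $3p^{-1/4}$. The features can be taken independent and uniform on $\{-1,1\}$. In case (a) one can take $\beta=0$.*

The proof is in A.4. When $W>1$, a block of labels can lock together and behave like one large label. We form $M$ such blocks and use the remaining interaction budget to suppress one random linear combination of them. The feature shifts exactly this combination. With much fewer than $M$ examples the combination cannot be located, and the shift is lost among the fluctuations in other directions. Optimizing $M$ gives $N_2$.

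Consider all distributions in which every feature is irrelevant or $\varepsilon$-relevant. Let $n^*$ be the least sample size at which some method ranks all relevant features ahead of all irrelevant ones with probability at least $3/4$, under every such distribution.

**Corollary 1.** *Let $\varepsilon\le\varepsilon_0$ and $p\ge\max(K/\varepsilon,300)$.*

1. *If $W<1$, then $cN_1\le n^*\le CN_1$.*
2. *If $W>1$, then $c(N_1+N_2)\le n^*\le CL^{1/2}(N_1+N_2)$. The factor $L^{1/2}$ can be replaced by $L^{1/3}$ when $L^2\le K/\varepsilon$, and by $1$ when $\varepsilon\le(KL)^{-1/2}$.*
3. *For a known graph of degree at most $D$ and any $W$, we have $cN_1\le n^*\le CL^{1/2}N_1$.*

The proof is in A.5.

## 4. Feature ranking and feature selection methods

### 4.1. Feature ranking

**Algorithm 1.**

1. Pair the examples. Compute a thin singular value decomposition of the matrix with rows $d_i^T$, $i\in I_0$. If a graph is given, record for each pair and label whether the neighbours agree.
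2. For each feature compute $S$, the directions, and the measure (3), or (5) if a graph is given.
3. Sort the features by decreasing importance.

Step 1 takes $O(nK\min(n,K))$ operations, plus $O(nKD)$ if a graph is used. Afterwards $A^{-1}$ can be applied to a vector in $O(nK)$ operations. Step 2 therefore takes $O(nK)$ operations per feature.

### 4.2. Feature selection

Under Theorem 1 or 2, retaining the features whose importance exceeds $2\ell$ keeps all $\varepsilon$-relevant features and discards all irrelevant ones. No classifier has to be trained to choose the cut-off.

When several features act together, the single-feature model (1) need not hold. Consider instead $x\in\{-1,1\}^p$ and
$$P(y\mid x)\propto\exp\Big[\sum_k\Big(h_k+\sum_ja_{kj}x_j\Big)y_k+\sum_{k<l}\beta_{kl}y_ky_l\Big],\tag{6}$$
with $\sum_l|\beta_{kl}|\le W$ and $|h_k|+\sum_j|a_{kj}|\le B$ for all $k$. Let $U^*$ be the set of $j$ such that $a_{kj}\ne0$ for some $k$.

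**Theorem 4.** *Assume (6) and $|U^*|\le s$. Assume that every configuration of at most $2s$ features has probability at least $\pi$, and that $I(x_j;y\mid x_{-j})\ge\varepsilon$ for each $j\in U^*$. If (4) holds with a sufficiently large $C=C(W,B,s,\pi)$, then a procedure that knows $s$ and $\pi$ and runs Algorithm 1 at most $(2p)^{2s}$ times returns exactly $U^*$ with probability at least $1-\delta$.*

The procedure and the proof are in A.6. The features may be correlated, so a feature that is informative only through its correlation with $U^*$ is correctly discarded. The distributions in Theorem 3 satisfy these assumptions when $\pi\le4^{-s}$. For fixed $s$, such a $\pi$ and $W>1$, the sample size is therefore optimal in the sense of Corollary 1(2).

## 5. Conclusions and future work

Under (1) and (2), the cost of feature ranking grows like $\sqrt K$ for weak networks and for networks with a known sparse graph. For unknown networks with $W>1$ an additional $K^{2/3}$ term is unavoidable. A filter with linear cost per feature attains these rates up to the logarithmic factors in Corollary 1.

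Several questions remain. We have not removed those factors. At $W=1$, and for strong networks with an unknown graph of bounded degree, we know only the lower bound $N_1$ and the upper bound (4). Theorem 4 needs binary features and a search that is exponential in $s$. Feature-dependent interactions and very rare labels are not covered. Finally, our constants are conservative and we report no experiments.

## Appendix

Below, $c$ and $C$ are positive constants that depend only on the fixed parameters of the statement being proved. They may change from line to line.

### A.1. Auxiliary facts

We use the following inequalities for $m$ independent, identically distributed summands $X_i$. The first three can be found in, or follow directly from, [24]. The last is from [25].

- **(I1) Bernstein.** If $EX_i=0$, $|X_i|\le b$ and $mEX_i^2\le V$, then $P(|\sum X_i|>\sqrt{2V\ell}+b\ell/3)\le2e^{-\ell}$.
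- **(I2) Chernoff.** If $0\le X_i\le b$, then $P(\sum X_i>2mEX_1+b\ell)\le e^{-\ell}$.
- **(I3) Bousquet.** If the $X_i$ are centered vectors with $\|X_i\|\le b$ and $mEX_iX_i^T\preceq VI$, then $Y=\|\sum X_i\|$ exceeds $EY+\sqrt{2\ell(V+2bEY)}+b\ell/3$ with probability at most $e^{-\ell}$.
- **(I4) Matrix Chernoff.** If $0\preceq X_i\preceq bI$ are $K\times K$ matrices and $mEX_1=I$, then $P(\lambda_{\min}(\sum X_i)\le1/2)\le Ke^{-1/(8b)}$.

Fix a feature with $|x|\le1$ and $\operatorname{Var}(x)\ge\kappa$ that satisfies (1) and (2). Let $z,d$ be generic copies of $z_i,d_i$, and put
$$\Delta=Ez=\operatorname{Cov}(x,y),\quad J=a^T\Delta,\quad \nu=\cosh^{-2}(W+B),\quad \varphi(t)=\min(t^2,|t|).$$

**Lemma 1.** *Fix $x\in[-1,1]$. Let $g_k=h_k+a_kx+\sum_l\beta_{kl}y_l$ and $r_k=y_k-\tanh g_k$. Under $P(\cdot\mid x)$, for every vector $v$,*
$$E(v^Tr)^2\le(1+W)\|v\|^2,\qquad \operatorname{Var}(v^Ty)\ge\frac{\nu^2}{1+W}\|v\|^2 .$$

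*Proof.* Let $\partial_kf$ be half the difference between the values of $f$ at $y_k=1$ and at $y_k=-1$. Conditioning on the other labels gives $Er_k=0$ and $E[r_kf]=E[\cosh^{-2}(g_k)\,\partial_kf]$.

We have $\partial_kr_k=1$ and $|\partial_kr_l|\le|\beta_{kl}|$ for $l\ne k$. Hence
$$E(v^Tr)^2\le\|v\|^2+\sum_{k,l}|v_k||v_l||\beta_{kl}|\le(1+W)\|v\|^2 .$$
The same identity gives $\operatorname{Cov}(v^Tr,v^Ty)\ge\nu\|v\|^2$. The second claim follows by Cauchy–Schwarz. ∎

**Lemma 2.** *Let $c_*=\kappa\nu^2/(1+W)$.*

1. *$J\ge I(x;y)$ and $J\ge c_*\|a\|^2$.*
2. *$E\varphi(a^Tz)\le\frac43J$ and $E\varphi(a^Td)\le4300J/\kappa^2$.*
3. *If $x$ is uniform on $\{-1,1\}$ and $\|a\|\le1$, then $I(x;y)\ge\|a\|^2/C_2$, where $C_2=4(2+W)/\nu^2$.*

*Proof.* (1) Let $x'$ be a copy of $x$ independent of $(x,y)$. Jensen's inequality gives $\log P(y)\ge E_{x'}\log P(y\mid x')$. Thus
$$I(x;y)\le E\log P(y\mid x)-E\log P(y\mid x')=\operatorname{Cov}(x,a^Ty)=J.$$
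The function $\psi(x)=E[a^Ty\mid x]$ has derivative $\operatorname{Var}(a^Ty\mid x)$. By Lemma 1,
$$J=\tfrac12E\big[(x-x')(\psi(x)-\psi(x'))\big]\ge c_*\|a\|^2 .$$

(2) Exchanging $y$ and $y'$ changes $X=a^Tz$ to $-X$ and multiplies the probability by $e^{-2X}$. Therefore
$$J=EX=E[X\tanh X]\ge\tfrac34E\varphi(X).$$

For the second bound, let $\omega=\sqrt\kappa/2$. Call two examples *far* if their features differ by at least $\omega/2$. Since $\varphi(bt)\ge b^2\varphi(t)$ for $0\le b\le1$,
$$F:=E[\varphi(a^Td);\text{ far}]\le\frac{64}\kappa\,E\varphi(a^Tz)\le\frac{86J}\kappa .$$

Take an independent third example $(x'',y'')$. For every value of $x$,
$$\kappa\le E_{x''}(x''-x)^2\le\omega^2+4P(|x''-x|\ge\omega),$$
so the last probability is at least $\kappa/6$. If the first two examples are not far and $|x''-x|\ge\omega$, then the third is far from both. Using $\varphi(t+t')\le4\varphi(t)+4\varphi(t')$, we obtain
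$$\tfrac\kappa6\,E[\varphi(a^Td);\text{ not far}]\le8F.$$
Hence $E\varphi(a^Td)\le49F/\kappa\le4300J/\kappa^2$.

(3) Let $f=\sum_ka_k[y_k-\tanh(h_k+\sum_l\beta_{kl}y_l)]$. Given $x$, we have $f=a^Tr+xf_1$ with $\nu\|a\|^2\le f_1\le\|a\|^2$. Thus $E[xf]\ge\nu\|a\|^2$, and Lemma 1 gives $Ef^2\le2(2+W)\|a\|^2$. By Pinsker's inequality and Cauchy–Schwarz,
$$I(x;y)\ge\tfrac12E\big[E(x\mid y)^2\big]\ge\frac{(E[xf])^2}{2Ef^2}\ge\frac{\|a\|^2}{C_2}.\qquad∎$$

Say that a positive definite matrix $H$ **controls $z$ with radius $R$** if, for sums of $m$ independent copies of $z$ and every fixed $v$,

- **(C1)** $P\big(|v^T\sum(z_i-\Delta)|>3\sqrt\ell\,\|v\|_H\big)\le2e^{-\ell}$;
- **(C2)** $P\big(\sum(v^Tz_i)^2>5\|v\|_H^2\big)\le e^{-\ell}$;
- **(C3)** $P\big(\|H^{-1/2}\sum(z_i-\Delta)\|>2R+3\sqrt\ell\big)\le e^{-\ell}$.

This definition, Lemma 3(1) and Lemma 4(2) apply equally to $\tilde z$, with its mean in place of $\Delta$.

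**Lemma 3.** *Let $H$ control $z$ with radius $R$.*

1. *If $v$ is fixed and $m|v^T\Delta|>7\sqrt\ell\,\|v\|_H$, then $u(v^Tz)>2\ell$ with probability at least $1-3e^{-\ell}$.*
2. *If $m^2\Delta^TH^{-1}\Delta\ge150(R\sqrt\ell+\ell)$, then $u((H^{-1}S)^Tz)>2\ell$ with probability at least $1-6e^{-\ell}$.*

*Proof.* Outside the events in (C1) and (C2), the statistic in part 1 exceeds $16\ell/5$.

For part 2, put $G=H^{-1/2}S$, $g=EG$ and $\gamma=\|g\|$. For $v=H^{-1}S$ we have $mv^T\Delta=G^Tg$ and $\|v\|_H=\|G\|$. With probability at least $1-3e^{-\ell}$,
$$G^Tg\ge\gamma^2-3\gamma\sqrt\ell,\qquad \|G\|\le\gamma+2R+3\sqrt\ell .$$
The condition of part 1 then holds if $\gamma^2>10\gamma\sqrt\ell+14R\sqrt\ell+21\ell$. This follows from the hypothesis, because $10\gamma\sqrt\ell\le\gamma^2/2+50\ell$. Apply part 1 conditionally on $I_1$. ∎

**Lemma 4.** *Let $m\ge16\ell$.*

1. *The matrix $4KmI$ controls $z$ with radius $1$.*
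2. *If $e^Tz$ has sub-Gaussian norm at most $\sigma$ for every unit vector $e$, then $C\sigma^2mI$ controls $z$ with radius $\sqrt K$, for an absolute constant $C$.*
3. *If $\tau\ge64K\ell$, then with probability at least $1-Ke^{-\ell}$ over $I_0$, the matrix $A$ controls $z$ with radius $2\sqrt{mK/\tau}$.*

*Proof.* (1) Since $\|z\|\le2\sqrt K$, property (C2) is deterministic and (C1) is Hoeffding's inequality. The norm in (C3) has mean at most $1$ and bounded differences $2/\sqrt m$, so McDiarmid's inequality applies.

(2) Properties (C1) and (C2) are the sub-Gaussian Hoeffding inequality and the sub-exponential Bernstein inequality [26, Chapter 2]. For (C3), apply the former on a $1/2$-net of the unit sphere with at most $5^K$ points.

(3) Let $\Sigma=E\,dd^T$ and $\bar A=m\Sigma+\tau I$. Apply (I4) to
$$\bar A^{-1/2}\big(d_id_i^T+\tfrac\tau mI\big)\bar A^{-1/2},\qquad b=\frac{4K}\tau+\frac1m\le\frac1{8\ell}.$$
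With the stated probability, $m\Sigma\preceq2A$. Since $|v^Tz|\le|v^Td|$, we then have
$$mE(v^Tz)^2\le2\|v\|_A^2,\qquad (v^Tz)^2\le\frac{4K}\tau\|v\|_A^2\le\frac{\|v\|_A^2}{16\ell}.$$
Now (I1) gives (C1), and (I2) gives (C2).

For (C3), use (I3) with $V=2$, $b=1/(2\sqrt\ell)$ and $EY\le R=2\sqrt{mK/\tau}$. The threshold in (I3) is at most $2R+2\sqrt\ell+\frac43b\ell\le2R+3\sqrt\ell$. ∎

### A.2. Proof of Theorem 1

It suffices to bound the error probability for each feature by $nKe^{-\ell}=\delta/p$. For large $C$, the sample size assumptions imply $m\ge16\ell$.

**Irrelevant features.** Condition on $I_0$, on $I_1$, on the labels in $I_2$, and on the values $|x-x'|$ in $I_2$. The signs of the nonzero differences $x-x'$ are then independent and uniform. By Hoeffding's inequality, each statistic in (3) or (5) exceeds $2\ell$ with probability at most $2e^{-\ell}$. The total is at most $(2K+8)e^{-\ell}\le nKe^{-\ell}$. This also proves the corresponding part of Theorem 2.

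**Relevant features, part (a).** Put
$$C_1=8601/\kappa^2,\qquad \theta=1/(2C_1),\qquad C_0=800/\theta^2 .$$
By Lemma 2, $J\ge\varepsilon$ and $\|a\|^2\le J/c_*$.

For $i\in I_0$ let $\alpha_i=a^Td_i$. Then $\varphi(\alpha_i)\le2\sqrt{KJ/c_*}$. The last term of (4) ensures that $2\ell\sqrt{KJ/c_*}\le mJ$. Lemma 2(2) and (I2) therefore give, with probability at least $1-e^{-\ell}$,
$$\sum_{i\in I_0}\varphi(\alpha_i)\le C_1mJ.\tag{7}$$
Condition on a value of $I_0$ for which (7) and the conclusion of Lemma 4(3) hold.

Define $g=mA^{-1}\Delta$, $w_i=d_i^Tg$ and $\gamma^2=m^2\Delta^TA^{-1}\Delta$. By the definition of $A$,
$$mJ=\sum_{i\in I_0}\alpha_iw_i+\tau a^Tg,\qquad \gamma^2=\sum_{i\in I_0}w_i^2+\tau\|g\|^2 .\tag{8}$$

*Case 1: $|w_i|\le\theta$ for all $i\in I_0$.* By (7), the terms with $|\alpha_i|>1$ contribute at most $mJ/2$ to the first identity in (8). Applying Cauchy–Schwarz to the remaining terms gives
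$$mJ/2\le\gamma\,\big(C_1mJ+\tau\|a\|^2\big)^{1/2}.$$
Since $\tau\ge m$, it follows that $\gamma^2\ge cm^2\varepsilon/\tau$.

We check the hypothesis of Lemma 3(2) with $R=2\sqrt{mK/\tau}$.

- If $m\ge C_0K\ell$, then $\gamma^2\ge cm\varepsilon$ and $R\le2\sqrt K$. The first term of (4) suffices.
- If $m<C_0K\ell$, then $\gamma^2\ge cm^2\varepsilon/(K\ell)$ and $R\sqrt\ell\le2\sqrt m$. We need $m^{3/2}\ge CK\ell/\varepsilon$ and $m^2\ge CK\ell^2/\varepsilon$. These are the other two terms of (4).

Thus $u(v_2^Tz)>2\ell$, except with probability $6e^{-\ell}$.

*Case 2: $|w_i|>\theta$ for some $i\in I_0$.* For every $i\in I_0$,
$$\|A^{-1}d_i\|_A\le2\sqrt{K/\tau}\le2/\sqrt{C_0\ell}.$$
Apply (C1) on $I_1$ to these $m$ directions. Except with probability $2me^{-\ell}$,
$$|d_i^Tv_2-w_i|\le6/\sqrt{C_0}\le\theta/4\qquad\text{for all }i\in I_0 .$$
Consequently $|w_{i^*}|\ge\theta/2$, and
$$m|v_3^T\Delta|=|w_{i^*}|\ge\theta/2>14/\sqrt{C_0}\ge7\sqrt\ell\,\|v_3\|_A .$$
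Lemma 3(1), applied conditionally on $I_1$, gives $u(v_3^Tz)>2\ell$ except with probability $3e^{-\ell}$.

In both cases the total error is at most $(K+2m+7)e^{-\ell}\le nKe^{-\ell}$.

**Relevant features, part (b).** We use concentration under Dobrushin's condition [27, Theorem 4.3]. For an Ising model with $\max_k\sum_l|\beta_{kl}|\le W<1$ and arbitrary fields, it shows that $e^T(y-Ey)$ has sub-Gaussian norm at most $C(W)$ for every unit vector $e$.

In particular $\operatorname{Cov}(y\mid x)\preceq CI$. The derivative of $E(y\mid x)$ is $\operatorname{Cov}(y\mid x)a$, so
$$\|E(y\mid x)-E(y\mid x')\|\le C\|a\|.$$
Hence $e^Td$, and therefore $e^Tz$, has sub-Gaussian norm at most $C(1+\|a\|)\le C\sqrt{1+J}$.

By Lemma 4(2), $H=C(1+J)mI$ controls $z$ with radius $\sqrt K$. Moreover $\|\Delta\|^2\ge J^2/\|a\|^2\ge c_*J$. Thus
$$m^2\Delta^TH^{-1}\Delta\ge\frac{cmJ}{1+J}\ge cm\varepsilon .$$
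Lemma 3(2) applies, and $H^{-1}S$ is proportional to $v_1$. ∎

### A.3. Proof of Theorem 2

Fix an $\varepsilon$-relevant feature and let $q_k=E\tilde z_k^2$. We first record three facts.

*Lower bound on $q_k$.* Given $x$, any prescribed values of at most $D+1$ labels have probability at least $(1+e^{2(W+B)})^{-(D+1)}$. Since $E(x-x')^2\ge2\kappa$, we have $q_k\ge c$.

*The mean of $\tilde z_k$.* If the neighbours of $k$ agree, exchanging only $y_k$ and $y_k'$ multiplies the probability by $e^{-2a_k\tilde z_k}$. So $E\tilde z_k=E[\tilde z_k\tanh(a_k\tilde z_k)]$. As $|\tilde z_k|\le2$ and $|a_k|\le B$,
$$|E\tilde z_k|\ge c|a_k|,\qquad |E\tilde z_k-a_kq_k|\le\tfrac43|a_k|^3q_k .\tag{9}$$

*Concentration.* Colour the graph properly with $D+1$ colours. Fix a colour class, and condition on $x,x'$ and on the labels of both examples outside that class. The coordinates $\tilde z_k$ in the class are then independent and bounded by $2$. Their conditional means are at most $2|a_k|$ in absolute value. Summing over the classes, every unit projection of $\tilde z$ has sub-Gaussian norm at most $C(1+\|a\|)$. By Lemma 4(2), the matrix $C(1+J)mI$ controls $\tilde z$.

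We now distinguish three cases.

*Case 1: $|a_k|\ge C_3\sqrt{\ell/m}$ for some $k$, where $C_3$ is a large constant.* By (9) and Hoeffding's inequality, except with probability $2e^{-\ell}$,
$$\Big|\sum_{i\in I_2}\tilde z_{ik}\Big|\ge cm|a_k|-2\sqrt{2m\ell}>\sqrt{8m\ell}.$$
The sum of squares is at most $4m$, so $u(\tilde z_{\cdot k})>2\ell$.

*Case 2: $\|\Delta\|^2\ge1200K\ell/m$.* Lemmas 4(1) and 3(2) give $u(v_1^Tz)>2\ell$, except with probability $6e^{-\ell}$.

*Case 3: neither condition holds.* Except with probability $(2K+3)e^{-\ell}$,
$$\max_k|\hat q_k-q_k|\le C\sqrt{\ell/m},\qquad \|S\|\le C\sqrt{mK\ell},\qquad a^TS\ge mJ/2 .\tag{10}$$
The first bound is Hoeffding's inequality. The second follows from Lemma 4(1) and the failure of Case 2.

For the third, let $b=1+2\sqrt K\|a\|$. Then $|a^Tz|\le b$ and $E(a^Tz)^2\le bE\varphi(a^Tz)\le\frac43bJ$. So (I1) gives the bound once $mJ\ge Cb\ell$. This condition follows from $b\le1+C\sqrt{KJ}$ and $m\ge C\ell\sqrt K/\varepsilon$.

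Condition on $I_0$ and $I_1$ satisfying (10), and put $\tilde a_k=E\tilde z_k/\hat q_k$. We have $\hat q_k\ge q_k/2\ge c$. By (9), (10) and the failure of Case 1,
$$\|\tilde a-a\|\le C\|a\|\sqrt{\ell/m},\qquad \|v_4\|\le C\|S\| .$$
Therefore
$$m\,v_4^TE\tilde z=mS^T\tilde a\ge m^2J/2-C\sqrt{Jm\ell}\,\|S\| .$$
The condition of Lemma 3(1) holds if $m^2J>C\sqrt{(1+J)m\ell}\,\|S\|$. By (10), it is enough that
$$m\ge C\ell\sqrt K\,\frac{\sqrt{1+J}}J .$$
This is true because $\sqrt{1+J}/J\le\sqrt2/\varepsilon$. Hence $u(v_4^T\tilde z)>2\ell$, except with a further probability $3e^{-\ell}$.

In every case the error is at most $nKe^{-\ell}$. ∎

### A.4. Proof of Theorem 3

**Reduction to a second moment.** Let $Q$ be a reference law under which the features are uniform on $\{-1,1\}^p$ and independent of $y$. We will construct a random vector $v$ and laws $P_v(y\mid x)$ under which a uniform $x$ is $\varepsilon$-relevant. Choose an index $j$ uniformly and generate the labels from $P_v(y\mid x_j)$.

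Let $\Lambda_j$ be the likelihood ratio of the sample with respect to $Q$, averaged over $v$. For independent $v,v'$,
$$E_Q\Lambda_j^2=E\,F(v,v')^n,\qquad F(v,v')=E_Q\,\frac{P_v(y\mid x)\,P_{v'}(y\mid x)}{Q(y)^2}.$$
If $\hat\jmath$ is the feature ranked first, the average probability of success is
$$\frac1p\sum_jE_Q\big[\Lambda_j1\{\hat\jmath=j\}\big]\le\frac{(EF^n)^{1/2}}p\sum_jQ(\hat\jmath=j)^{1/2}\le\Big(\frac{EF^n}p\Big)^{1/2}.$$
It is therefore enough to prove
$$EF^n\le6\sqrt p .\tag{11}$$

Both constructions have $h=0$ and $\|a\|^2=C_2\varepsilon$. For small $\varepsilon_0$ this gives $\|a\|\le\min(1,B)$, and Lemma 2(3) gives $I(x;y)\ge\varepsilon$.

**Part (a).** Let $Q(y)$ be uniform. Take $\beta=0$ and $a=\alpha v$, where $v$ is uniform on $\{-1,1\}^K$ and $\alpha^2=C_2\varepsilon/K$. Then $F=\prod_k(1+v_kv_k'\tanh^2\alpha)$, so
$$EF^n\le\cosh(n\alpha^2)^K\le\exp\min\Big\{C_2n\varepsilon,\ \frac{C_2^2n^2\varepsilon^2}{2K}\Big\}.$$
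This is at most $\sqrt p$ if $n\le cN_1$ and $c$ is small.

**Part (b), step 1: choice of scales.** We may assume $1<W\le2$. If $L>K\varepsilon^2$, then $N_2\le N_1$ and part (a) applies.

Otherwise $N_1\le2N_2$ and $K^{2/3}\le N_2\le K$. Also $K\ge\varepsilon_0^{-2}$, so $N_2$ is as large as we wish. Put $\lambda=\lfloor K/N_2\rfloor$ and $M=\lfloor K/\lambda\rfloor$. Then
$$N_2/2\le M\le2N_2,\qquad 1\le\lambda\le\sqrt{2M},\qquad \lambda^2M\ge K^2/(8N_2).\tag{12}$$
In particular $n/M$ can be made arbitrarily small by the choice of $c$.

**Step 2: the networks.** Let $\beta_0=(1+W)/2$. Under $Q$, the labels form $M$ independent blocks of size $\lambda$, with all interactions inside a block equal to $\beta_0/\lambda$. Any remaining labels are independent and uniform.

Let $\sigma^2$ be the second moment of the average label in a block. Since $\beta_0>1$, the Curie–Weiss average converges in law, as $\lambda\to\infty$, to a symmetric distribution on two nonzero points [28, Chapter IV]. Thus $\sigma\ge\sigma_0>0$ uniformly in $\lambda$. Let $\xi_k$ be the average of block $k$ divided by $\sigma$. The $\xi_k$ are independent, identically distributed and symmetric, with variance $1$ and $|\xi_k|\le1/\sigma_0$.

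Let $V\in\mathbb R^M$ have independent coordinates uniform on $[-2,-1]\cup[1,2]$. Put $v=V/\|V\|$, so that $|v_k|\le2/\sqrt M$. Define
$$P_v(y\mid x)=\frac{Q(y)f_v}{Z_v},\qquad f_v=\exp\Big[-\frac t2(v^T\xi-\mu x)^2\Big],\qquad t=\tfrac12(W-\beta_0)\sigma_0^2\lambda .$$
By symmetry, $Z_v$ is the same for $x=1$ and $x=-1$.

Write $v^T\xi=e^Ty$, where $e_l=v_k/(\sigma\lambda)$ for a label $l$ in block $k$ and $e_l=0$ for the remaining labels. Then $P_v$ has the form (1), with $a=t\mu e$ and with added interactions $-te_le_{l'}$. Their absolute row sums are at most
$$t\,\|e\|_\infty\|e\|_1\le\frac{2t}{\sigma^2\lambda}\le W-\beta_0 .$$
So the interactions satisfy (2).

We have $\|e\|^2=1/(\sigma^2\lambda)$. Choose $\mu>0$ so that $\|a\|^2=C_2\varepsilon$. For small $\varepsilon_0$,
$$\mu^2\le C\varepsilon/\lambda\le1,\qquad c\le t\le\sqrt M .\tag{13}$$

**Step 3: bounds on $F$.** Let $\rho=v^Tv'$ and $\vartheta=t/(1+t)$, so that $c\le\vartheta<1$. We claim that
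$$F\le\exp\big(\vartheta^2\mu^2\rho+\rho^2+C/M\big)\quad\text{if }|\rho|\le\tfrac12,\tag{14}$$
$$F\le C(1-\rho^2)^{-1/2}\quad\text{if }|\rho|<1 .\tag{15}$$

Let $\chi(b)=E_Qe^{ib^T\xi}$ and $w=(\omega,\omega')$. The Fourier representation of the Gaussian function gives
$$\sqrt{2\pi t}\,Z_v=\int e^{-\omega^2/2t}\cos(\mu\omega)\,\chi(\omega v)\,d\omega,$$
$$2\pi t\,E_Q[f_vf_{v'}]=\iint e^{-\|w\|^2/2t}\cos\big(\mu(\omega+\omega')\big)\,\chi(\omega v+\omega'v')\,dw .$$

Expand the logarithm of the characteristic function of the bounded symmetric variable $\xi_1$. There is a constant $b_1>0$ such that, for $\|b\|_\infty\le b_1$,
$$0<\chi(b)\le e^{-\|b\|^2/4},\qquad \big|\chi(b)-e^{-\|b\|^2/2}\big|\le Ce^{-\|b\|^2/4}\sum_kb_k^4 .\tag{16}$$
For $b=\omega v+\omega'v'$ we have
$$\|b\|_\infty\le\frac{3\|w\|}{\sqrt M},\qquad \sum_kb_k^4\le\frac{81\|w\|^4}M,\qquad \|b\|^2=\|w\|^2+2\rho\,\omega\omega' .$$
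So (16) applies on the disc $\|w\|\le b_1\sqrt M/3$. Outside the disc, $e^{-\|w\|^2/2t}$ has integral $2\pi t\,e^{-b_1^2M/(18t)}$, which is at most $C/M$ by (13). The one-dimensional integral is treated in the same way.

If $|\rho|\le1/2$, then $\|b\|^2\ge\|w\|^2/2$. Replacing $\chi(b)$ by $e^{-\|b\|^2/2}$ therefore changes either integral by $O(1/M)$. Evaluating the Gaussian integrals gives
$$\sqrt{2\pi t}\,Z_v=\sqrt{2\pi\vartheta}\,e^{-\vartheta\mu^2/2}+O(1/M),$$
$$2\pi t\,E_Q[f_vf_{v'}]=\frac{2\pi\vartheta}{\sqrt{1-\vartheta^2\rho^2}}\exp\Big(-\frac{\vartheta\mu^2}{1+\vartheta\rho}\Big)+O(1/M).$$
Both main terms are bounded below by positive constants. Hence
$$F\le\Big(1+\frac CM\Big)(1-\vartheta^2\rho^2)^{-1/2}\exp\Big(\frac{\vartheta^2\mu^2\rho}{1+\vartheta\rho}\Big).$$
Now (14) follows from $\rho/(1+\vartheta\rho)\le\rho$ and $(1-\rho^2)^{-1/2}\le e^{\rho^2}$ for $|\rho|\le1/2$.

For any $|\rho|<1$, the first bound in (16) gives $2\pi tE_Q[f_vf_{v'}]\le4\pi/\sqrt{1-\rho^2}+C/M$. This proves (15).

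**Step 4: averaging over $v$ and $v'$.** Given the absolute values of the coordinates, $\rho$ is a sum of independent random signs whose squared coefficients add up to at most $4/M$. Therefore
$$Ee^{\zeta\rho}\le e^{2\zeta^2/M}\quad(\zeta\in\mathbb R),\qquad P(|\rho|>\tfrac12)\le2e^{-M/32}.$$
Averaging the first bound over $\zeta\sim N(0,4n)$ gives $Ee^{2n\rho^2}\le(1-16n/M)^{-1/2}\le2$ for $n\le M/32$. By (14) and Cauchy–Schwarz,
$$E[F^n;|\rho|\le\tfrac12]\le2\exp\Big(\frac{Cn}M+\frac{4n^2\mu^4}M\Big).$$
By (12) and (13),
$$\frac{n^2\mu^4}M\le\frac{Cn^2\varepsilon^2N_2}{K^2}=C\Big(\frac n{N_2}\Big)^2L .$$
For small $c$, the contribution of $|\rho|\le1/2$ is thus at most $4\sqrt p$.

It remains to treat large overlaps. The density of $V$ is at most $10^M$ times the standard Gaussian density. For Gaussian $V$ and fixed $v'$, the overlap has density at most $\sqrt M(1-\rho^2)^{(M-3)/2}$ on $(-1,1)$. So for our $V$,
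$$E(1-\rho^2)^{-(M-3)/2}\le2\sqrt M\,10^M\le20^M .$$
Since $M\ge6$ and $n\le(M-3)/2$, Jensen's inequality gives $E(1-\rho^2)^{-n}\le20^{4n}$. By (15) and Cauchy–Schwarz,
$$E[F^n;|\rho|>\tfrac12]\le C^n\,20^{2n}\sqrt2\,e^{-M/64}\le2$$
when $n/M$ is small enough. This proves (11). ∎

### A.5. Proof of Corollary 1

The lower bounds follow from Theorem 3, because $3p^{-1/4}<3/4$ for $p\ge300$. The construction with $\beta=0$ is compatible with every graph.

For the upper bounds take $\delta=1/4$. Since $p\ge K/\varepsilon$, the required sample sizes are at most polynomial in $p$, and hence $\ell\le CL$. Items 1 and 3 follow from Theorems 1(b) and 2.

For item 2, note that
$$(KL/\varepsilon)^{2/3}=L^{1/3}N_2,\qquad L\sqrt{K/\varepsilon}\le L^{1/2}N_1 .$$
If $L^2\le K/\varepsilon$, then $L\sqrt{K/\varepsilon}\le(KL/\varepsilon)^{2/3}$.

If $\varepsilon\le(KL)^{-1/2}$, then $(KL/\varepsilon)^{2/3}\le\sqrt{KL}/\varepsilon$. In that case also $\min(K,L)\le1/\varepsilon$, which gives $L\sqrt{K/\varepsilon}\le N_1$. ∎

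### A.6. Proof of Theorem 4

**The procedure.** Consider every set $T$ of at most $2s-1$ features and every configuration $\eta$ of $x_T$. There are at most $(2p)^{2s}$ such strata.

In each stratum, take the first $\lfloor\pi n/2\rfloor$ examples with $x_T=\eta$. Run Algorithm 1 on them for the features outside $T$, with $\kappa=\pi$ and $\delta'=\delta/(2(2p)^{2s})$. Select features by the threshold of Section 4.2.

Call a set $U$ with $|U|\le s$ *closed* if no feature is selected in any stratum with $T\supseteq U$. Return a closed set of smallest size.

**Probability of error.** By Chernoff's bound, all strata contain enough examples except with probability $(2p)^{2s}e^{-\pi n/8}\le\delta/2$. If the sample is continued indefinitely, the first $\lfloor\pi n/2\rfloor$ examples in a stratum are independent draws from its conditional law. The logarithmic parameter of each run is at most $(4s+2)\ell$. So Theorem 1(a) applies to every run, and all runs separate their features except with a further probability $\delta/2$. We work on this event.

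**Correctness.** If $T\supseteq U^*$, every feature outside $T$ is independent of $y$ given $x_T$. Thus $U^*$ is closed.

Now let $|U|\le s$ and $j\in U^*\setminus U$. Put $T=(U\cup U^*)\setminus\{j\}$, so that $T\supseteq U$ and $|T|\le2s-1$. Since $T\cup\{j\}\supseteq U^*$, the conditional entropies satisfy
$$I(x_j;y\mid x_T)=H(y\mid x_T)-H(y\mid x)\ge H(y\mid x_{-j})-H(y\mid x)\ge\varepsilon .$$
Hence the information gain of $x_j$ is at least $\varepsilon$ in some stratum $x_T=\eta$.

In that stratum, (6) reduces to (1) and (2) holds. Both values of $x_j$ have conditional probability at least $\pi$, so its conditional variance is at least $\pi$. Thus $x_j$ is $\varepsilon$-relevant there and is selected, and $U$ is not closed.

Every closed set therefore contains $U^*$, and the procedure returns $U^*$. ∎
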